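\documentclass[a4paper,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\Tur}{\lfloor k^2/3\rfloor}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\pos}{\mathrm{pos}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Path Abstraction Without the Global Step:\\ Shorter Schedules Than State Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Path Abstraction Without the Global Step}
\institute{}
\maketitle

\begin{abstract}
Path abstraction replaces the paths through a set of states of a discrete-time Markov chain (DTMC) by single transitions. Hartmanns and Modderman showed that any sequence of abstractions over non-absorbing states yields the reachability probabilities, provided that it ends with an abstraction over all $n$ such states. That last step would solve the chain on its own. We ask how many abstractions are needed when every set has at most $k$ states, where $2\le k\le n$. Block state elimination uses about $n^2/(2\lfloor k^2/4\rfloor)$ of them. We give one explicit sequence of at most $n^2/(2\Tur)+15n/k$ sets that solves every chain. We then prove that this leading term is optimal as $n/k\to\infty$. The lower bound holds for each chain with a transition from every non-absorbing state to every other, even if the sets are tailored to that chain. The constant $\Tur$ is Tur\'an's number for $K_4$-free graphs. For suitable slowly absorbing chains, the lower bound also applies to counterexample refinement. All our bounds count abstractions, not arithmetic operations.
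\end{abstract}

\section{Introduction}

This paper is about computing reachability probabilities in a discrete-time Markov chain (DTMC) by local operations alone. Let $M$ be a DTMC with initial state $a$, and let $K$ be its set of $n$ non-absorbing states. \emph{Path abstraction}~\cite{AJWKB10,HM25} over a set $B\subseteq K$ produces a chain $M-B$ in which every stay in $B$ takes a single step. The probabilities of reaching the absorbing states can be read off the transitions leaving $a$ in $M-K$.

Hartmanns and Modderman~\cite{HM25} detached this operation from the decomposition into strongly connected components (SCCs) by proving that
\begin{equation}\label{eq:absorb}
M-(B_1,\ldots,B_t,K)=M-K\qquad\text{for all }B_1,\ldots,B_t\subseteq K.
\end{equation}
The sets $B_i$ may overlap and come in any order. However, the left-hand side still ends with the global step $K$. We ask what it takes to drop that step:
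\begin{quote}
\emph{What is the least $t$ for which sets $B_1,\ldots,B_t$ of at most $k$ states each achieve $M-(B_1,\ldots,B_t)=M-K$?}
\end{quote}
An abstraction over $k$ states solves a linear system of order at most $k$ and rewrites at most $k$ rows of the transition matrix. So $t$ is the number of calls to a solver of bounded capacity.

There are two obvious guesses for dense chains. Every pair of states must occur together in some set, which suggests $\binom n2/\binom k2$. State elimination, performed in blocks, uses about $\binom n2/\lfloor k^2/4\rfloor$ sets. For large $k$ these are roughly $n^2/k^2$ and $2n^2/k^2$. The answer lies between them, at roughly $\frac32 n^2/k^2$.

\paragraph{Our contribution.}
We prove that the worst-case number of abstractions is
\[
(1+o(1))\,\frac{n^2}{2\Tur}\qquad\text{as }n/k\to\infty,\text{ uniformly in }k\ge2.
\]
In Sec.~\ref{sec:schedules}, we reduce the question to a process on digraphs. In Sec.~\ref{sec:upper}, we construct a sequence of this length that is independent of the transitions of the chain. It is asymptotically shorter than block state elimination for every $k\ge3$: by a third for $k=3$, and by a fraction tending to a quarter for large $k$. In Sec.~\ref{sec:lower}, we prove the matching lower bound for every chain whose non-absorbing states induce a complete digraph. The difficulty is that one abstraction can disconnect all $\binom k2$ pairs in its set, while later abstractions can reconnect them. We show that, up to a negligible error, the pairs on which a step makes lasting progress form a $K_4$-free graph. We also deduce that there are chains on which counterexample refinement needs asymptotically as many steps as an exact solution.

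\paragraph{Related approaches.}
Path abstraction is due to \'Abrah\'am et al.~\cite{AJWKB10}, whose sets follow the SCC structure and have no size bound. Our starting point is~\cite{HM25}, which leaves the complexity of the operation to future work. Its authors have since extended~\eqref{eq:absorb} to rewards~\cite{HM26a} and mechanised it~\cite{HM26b}. They observe that isolated states may be left out of the last set~\cite[Remark~2]{HM26a}. Song et al.~\cite{SGSLD13} eliminate cycles by dividing a chain into smaller parts, and state elimination~\cite{Daw04,HHZ11} removes one state at a time. We are not aware of an earlier determination of the number of steps needed under a size bound.

In numerical linear algebra, Beaumont et al.~\cite{BELV22} improve leading constants for symmetric kernels by replacing square tiles with blocks made of all pairs from a set of indices. Our construction has a similar motivation, but the cost model differs, and our main obstacle is the order of the sets. For $k=3$, our sets come from triples with a fixed sum modulo $n$, a classical configuration that appears for instance in the orchard problem~\cite{BGS74}. Our lower bound adapts the triangle removal argument of Ruzsa and Szemer\'edi~\cite{RS78} to edges that carry times. Removal lemmas for graphs with ordered \emph{vertices} are proved in~\cite{ABF17}.

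\section{Background}
\label{sec:background}

We write $[n]=\set{1,\ldots,n}$. Digraphs may have loops, which count as cycles, and we identify a digraph with its edge set. Paths are written as words. Thus $xB^*y$ is the set of words from $x$ to $y$ whose inner letters lie in $B$. Every vertex counts as reachable from itself. A \emph{two-cycle} of a digraph $D$ is a set $\set{x,y}$ with $x\ne y$ and $(x,y),(y,x)\in D$. We write $\cyc(D)$ for the number of two-cycles.

\subsection{Markov Chains and Path Abstraction}

Following~\cite{HM25}, a DTMC on a finite set $S$ is a pair $M=(\P,a)$ with initial state $a\in S$ and transition probabilities $\P(xy)\ge0$ such that $\sum_y\P(xy)\le1$ for all $x$. A \emph{transition} is a pair $(x,y)$ with $\P(xy)>0$. The probability of a word is the product of the probabilities of its steps, and that of a prefix-free set of words is the sum over its elements. Throughout, $K=\set{x\in S\mid\P(xx)<1}$ is the set of non-absorbing states, $n=|K|$, and $a\in K$. We write $D(M)$ for the digraph on $K$ formed by the transitions within $K$. We call $M$ \emph{complete} if $\P(xy)>0$ for all distinct $x,y\in K$.

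\begin{definition}\label{def:abstr}
Let $B\subseteq K$. The DTMC $M/B=(\P',a)$ is given by
\[
\P'(xy)=\begin{cases}
\P(xy)&\text{if }x\notin B,\\
\P(xB^*y)&\text{if }x\in B,\ y\notin B,\\
0&\text{if }x,y\in B.
\end{cases}
\]
The \emph{interior} $B_0^M$ consists of the states of $B\setminus\set a$ that have no incoming transition from $S\setminus B$ in $M$. The \textbf{\emph{path abstraction}} $M-B$ is obtained from $M/B$ by deleting all transitions that leave $B_0^M$.
\end{definition}
No transition of $M/B$ enters $B_0^M$, so this agrees with~\cite[Def.~6]{HM25}. Neither operation changes $K$. For a sequence $\sigma=(B_1,\ldots,B_t)$, we write $M-\sigma$ and $M/\sigma$ for the results of applying the operations from left to right. Equation~\eqref{eq:absorb} is~\cite[Cor.~1]{HM25}.

\subsection{Extremal Graph Theory}

We use two classical results. The first is Tur\'an's theorem~\cite{Tur41} for the four-vertex clique $K_4$.

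\begin{theorem}\label{thm:turan}
A $K_4$-free graph on at most $k$ vertices has at most $\Tur$ edges.
\end{theorem}
The second is the bipartite form of Szemer\'edi's regularity lemma~\cite{Sze78,Tao06}. Given $R\subseteq V\times V$ and nonempty $U,U'\subseteq V$, the \emph{density} of $(U,U')$ is $|R\cap(U\times U')|/(|U||U'|)$. The pair is \emph{$\eta$-regular} if its density changes by at most $\eta$ whenever $U$ and $U'$ are replaced by subsets of sizes at least $\eta|U|$ and $\eta|U'|$.

\begin{theorem}\label{thm:regularity}
For every $\eta>0$ there is an $L$ such that the following holds for every finite set $V$ and every $R\subseteq V\times V$. There are partitions $\mathcal Y$ and $\mathcal W$ of $V$, with at most $L$ parts each, such that the sum of $|U||U'|$ over the pairs $(U,U')\in\mathcal Y\times\mathcal W$ that are not $\eta$-regular is at most $\eta|V|^2$.
\end{theorem}

\section{Schedules via the Underlying Digraph}
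\label{sec:schedules}

\begin{definition}
A \textbf{\emph{$k$-schedule}} is a finite sequence $\sigma$ of subsets of $K$ with at most $k$ elements each. It \emph{solves} $M$ if $M-\sigma=M-K$. It is \emph{universal} if it solves every DTMC with non-absorbing states $K$ and initial state $a$. Let $A_k(M)$ be the least length of a $k$-schedule that solves $M$, and $A_k(n)$ the least length of a universal one.
\end{definition}
To study schedules, we forget the probabilities. For a digraph $D$ and a vertex set $B$, let $D/B$ consist of the edges of $D$ that start outside $B$, together with all $(x,y)$ such that $x\in B$, $y\notin B$, and $D$ has a path in $xB^*y$. Then $D(M/B)=D(M)/B$.

\begin{lemma}\label{lem:basic}
Let $D$ be a digraph on $K$, and let $B,Q\subseteq K$.
\begin{enumerate}
\item $D/B$ has no edge with both ends in $B$, and it contains all other edges of $D$. Vertices outside $B$ keep their successor sets.
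\item If $x,y\in B$ and $(x,y)\in D$, then every successor of $y$ in $D/B$ is a successor of $x$ in $D/B$.
\item If $D$ has no edge from $B$ to $Q$, then $D/B$ has no edge from $B$ to $Q\cup B$.
\item If $D$ is a subgraph of a digraph $D'$ on $K'\supseteq K$, and $B'\subseteq K'$, then $D/(B'\cap K)\subseteq D'/B'$.
\end{enumerate}
\end{lemma}

The deletion of interior states is invisible from the initial state:

\begin{lemma}\label{lem:compare}
For every schedule $\sigma$ there is a set $Z\subseteq K\setminus\set a$ such that the states of $Z$ are isolated in $M-\sigma$, and every other state has the same outgoing probabilities in $M-\sigma$ as in $M/\sigma$.
\end{lemma}

Conversely, a cycle cannot become invisible without being destroyed:

\begin{lemma}\label{lem:acyclic}
Suppose that every vertex of $D$ is reachable from $v$, and that $v$ has no successor in $D/\sigma$. Then $D/\sigma$ is acyclic.
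\end{lemma}

Let $D^\top=K\times K$. To build a universal schedule, it is essentially enough to handle this one digraph.

\begin{lemma}\label{lem:universal}
If $\sigma$ is a $k$-schedule and $a$ has no successor in $D^\top/\sigma$, then $\sigma$ extends to a universal $k$-schedule by at most $\lceil n/k\rceil$ further sets.
\end{lemma}

\begin{proof}[sketch]
Lemma~\ref{lem:basic} follows from the definition, and Lemmas~\ref{lem:compare} and~\ref{lem:acyclic} by induction on the schedule. In Lemma~\ref{lem:universal}, the extra sets delete the unreachable states in topological order. See App.~\ref{app:schedules} for the full proofs.
\end{proof}

\begin{example}\label{ex:forever}
Covering all pairs is not sufficient, because deleted edges come back.\footnote{Abstraction can even increase the total number of transitions, contrary to remarks in~\cite{HM25,HM26a}. Take $a\to u$, $a\to v$, $u\to v$, $v\to s$ and $v\to s'$ with $s,s'$ absorbing. Abstracting over $\set{u,v}$ replaces the last three transitions by four. This does not affect~\eqref{eq:absorb}.} Start from $D^\top$ on $[4]$, and repeat the sequence
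\[
\set{1,2},\set{3,4},\quad\set{1,3},\set{2,4},\quad\set{1,4},\set{2,3}.
\]
After every second step, the digraph consists of all edges, in both directions, between the two sets just used. So the process never terminates.
\end{example}

\begin{example}\label{ex:elim}
\emph{Block state elimination} partitions $K$ into pivot blocks $\Pi_1,\ldots,\Pi_u$ of fewer than $k$ states each, with $a\in\Pi_u$. In stage $j<u$, it splits the states of the later blocks into chunks $C$ with $|\Pi_j|+|C|\le k$, and abstracts over each $\Pi_j\cup C$. By Lemma~\ref{lem:basic}(3), the later blocks then have no edge into $\Pi_1\cup\dots\cup\Pi_j$. A last abstraction over $\Pi_u$ leaves $a$ without successors.

One set handles $|\Pi_j||C|\le\lfloor k^2/4\rfloor$ pivot--chunk pairs, and there are at least $n(n-k)/2$ such pairs in all. Hence every choice of blocks needs at least $n(n-k)/(2\lfloor k^2/4\rfloor)$ sets. Blocks of size $\lfloor k/2\rfloor$ attain this up to $O(n/k)$.
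\end{example}

\section{A Schedule Shorter Than Elimination}
\label{sec:upper}

\begin{theorem}\label{thm:upper}
For all $2\le k\le n$, we have
\[
A_k(n)\le\frac{n^2}{2\Tur}+\frac{15n}{k}.
\]
\end{theorem}
For $k=2$, elimination with singleton blocks uses $\binom n2+1$ sets, and Lemma~\ref{lem:universal} gives the bound. So let $k\ge3$, and put
\[
b=\lfloor(k+1)/3\rfloor,\qquad c=k-2b\ge1,\qquad m=\lceil n/b\rceil.
\]
Checking the three residues of $k$ modulo $3$ gives $b^2+2bc=\Tur$. We describe the schedule on $[mb]$ with $a=1$. By Lemma~\ref{lem:basic}(4), the states above $n$ can be omitted afterwards. Let $\beta(x)=\lceil x/b\rceil$, and let $I_p=\set{x\mid\beta(x)=p}$ be the $p$-th \emph{block}, for $p\in[m]$.

\paragraph{The idea.}
A typical set consists of two blocks $I_p$ and $I_q$, with $p<q$, and of $c$ further states, which we call \emph{passengers}. None of its states has an edge into the blocks strictly between $I_p$ and $I_q$. After the abstraction, none has an edge into $I_p\cup\dots\cup I_q$. This prepares $I_p$ for the index pair $(p,q+1)$, $I_q$ for $(p-1,q)$, and the passengers for $(p-1,q+1)$. So each set makes progress on the $b^2+2bc$ pairs between three groups, where elimination has only two groups. The passengers are recruited from the two ends of $[mb]$. They travel until the growing interval reaches their own block, and then continue as members of that block.

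\paragraph{The schedule.}
Define the non-increasing functions
\[
\ell(x)=m+1-\lceil x/c\rceil\ \le m,\qquad r(x)=m+1+\lfloor(mb-x)/c\rfloor\ \ge m+1,
\]
and put $\ell_p=\min_{x\in I_p}\ell(x)$ and $r_q=\max_{x\in I_q}r(x)$. For $x\notin I_p$, let
\[
\pos_p(x)=\begin{cases}\ell(x)-p&\text{if }\beta(x)<p,\\ \min\set{r(x)-p,\ \beta(x)}&\text{if }\beta(x)>p.\end{cases}
\]

\begin{definition}\label{def:schedule}
For $1\le p\le q\le m$, let
\[
B_{p,q}=I_p\cup\set{x\notin I_p\mid\pos_p(x)=q},
\]
and call $(p,q)$ a \emph{cell} if $\ell_p\le p+q\le r_q$. The \textbf{\emph{interval schedule}} runs through the \emph{sweeps} $p=m,m-1,\ldots,1$. Sweep $p$ abstracts over $B_{p,q}$ for all cells $(p,q)$, in order of increasing $q$.
\end{definition}
A state of $B_{p,q}$ outside $I_p\cup I_q$ satisfies $\ell(x)=p+q$ or $r(x)=p+q$. The functions $\ell$ and $r$ have disjoint ranges and take each value at most $c$ times. Hence $|B_{p,q}|\le2b+c=k$.

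\begin{lemma}\label{lem:invariant}
Apply the interval schedule to any digraph on $[mb]$. Immediately after cell $(p,q)$, there is no edge from $B_{p,q}$ to $I_p\cup\dots\cup I_{q-1}\cup B_{p,q}$.
\end{lemma}

\begin{lemma}\label{lem:count}
There are at most $n^2/(2\Tur)+13n/k$ cells.
\end{lemma}

\begin{proof}[sketch]
For Lemma~\ref{lem:invariant}, we locate the previous cell of each state and apply Lemma~\ref{lem:basic}(3). For Lemma~\ref{lem:count}, the cells fill approximately a triangle of area $m^2b/(2(b+2c))$. See App.~\ref{app:upper} for the full proofs.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
The pair $(1,m)$ is a cell, and it is the last one. We have $I_m\subseteq B_{1,m}$ because $r(x)-1\ge m$ for all $x$. By Lemma~\ref{lem:invariant}, the state $a\in I_1$ ends without successors. Lemma~\ref{lem:universal} adds at most $2n/k$ sets to those counted in Lemma~\ref{lem:count}.\qed
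\end{proof}

\begin{example}
For $k=3$, the blocks are single states, and a passenger $x$ of cell $(p,q)$ satisfies $p+q+x\equiv1\pmod n$. For $n=7$, the nonempty sweeps are as follows.
\begin{center}
\begin{tabular}{c@{\qquad}l}
\hline
$p$ & sets of sweep $p$\\
\hline
5 & $\set5$\\
4 & $\set{4,7}$, $\set{4,5,6}$\\
3 & $\set{2,3}$, $\set{1,3,4}$, $\set{3,5,7}$, $\set{3,6}$\\
2 & $\set{2,4}$, $\set{1,2,5}$, $\set{2,6,7}$\\
1 & $\set{1,6}$, $\set{1,7}$\\
\hline
\end{tabular}
\end{center}
Every pair of states occurs exactly once. Starting from $D^\top$, the successor sets of state $1$ after its four abstractions are $\set{2,5,6,7}$, $\set{6,7}$, $\set7$ and $\varnothing$. The saving shows for larger $n$. With $n=1000$, Theorem~\ref{thm:upper} gives fewer than $171\,667$ sets, whereas block elimination needs at least $249\,250$.
\end{example}

\section{A Matching Lower Bound}
\label{sec:lower}

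We now show that, asymptotically, nothing is gained by using more than three groups per set, or by any other device.

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ there is a $C_\varepsilon$ such that the following holds whenever $k\ge2$ and $n\ge C_\varepsilon k$. Let $D$ be a digraph on $n$ vertices, and let $\sigma$ be a $k$-schedule of length $t$ such that $D/\sigma$ has no two-cycle. Then
\[
t\cdot\Tur\ \ge\ \cyc(D)-\varepsilon n^2.
\]
\end{theorem}
The proof needs a triangle removal lemma that respects the order in time of two of the three edges.

\begin{lemma}\label{lem:removal}
For every $\alpha\in(0,1)$ there is a $\gamma(\alpha)>0$ with the following property. Let $H$ be a graph on $N$ vertices with real edge labels $\tau$, and let $R_1,R_2,R_3$ be sets of ordered pairs of adjacent vertices. Call $(X,Y,W)$ \emph{bad} if
\[
(X,W)\in R_1,\quad(X,Y)\in R_2,\quad(Y,W)\in R_3,\quad\tau(XW)\le\tau(XY).
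\]
If there are fewer than $\gamma(\alpha)N^3$ bad triples, then some set of at most $\alpha N^2$ edges contains an edge of every bad triple.
\end{lemma}

\begin{proof}[sketch for Theorem~\ref{thm:lower}]
We charge each two-cycle $\set{x,y}$ to the first step at which one of its edges disappears for a long time. We say that $x$ \emph{drops} $y$ if $(x,y)$ disappears for a long time at about that step.

Suppose that $x$ drops $w$, and somewhat later loses its edge to $y$. By Lemma~\ref{lem:basic}(2), $y$ cannot have an edge to $w$ at that moment, or $x$ would inherit it. This makes two kinds of time-ordered triangles rare: those in which $w$ is dropped by $x$ but not by $y$, and those in which all three states drop one another. Lemma~\ref{lem:removal} removes both kinds at the cost of few two-cycles.

Now take four states whose six pairs survive and are charged to the same step. Each of them is dropped by all of the others or by none, and at most one is dropped by none. So three of them drop one another, a contradiction. Theorem~\ref{thm:turan} then bounds the charge of each step. See App.~\ref{app:lower} for the full proofs of the lemma and the theorem.
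\end{proof}

We can now answer the question of the introduction.

\begin{corollary}\label{cor:main}
Let $\varepsilon>0$, $k\ge2$ and $n\ge C_\varepsilon k$, and let every state of $K$ be reachable from $a$ in $M$. Then every $k$-schedule $\sigma$ for which $M-\sigma$ has no transition from $a$ into $K$ has length at least $(\cyc(D(M))-\varepsilon n^2)/\Tur$. Consequently, as $n/k\to\infty$, uniformly in $k\ge2$ and in the complete DTMC $M$,
\[
A_k(M)=(1+o(1))\frac{n^2}{2\Tur}\qquad\text{and}\qquad A_k(n)=(1+o(1))\frac{n^2}{2\Tur}.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:compare}, $a$ has no successor in $D(M)/\sigma$. This digraph is acyclic by Lemma~\ref{lem:acyclic}, so Theorem~\ref{thm:lower} applies. Every schedule that solves $M$ satisfies the hypothesis, and a complete $M$ has $\binom n2$ two-cycles. Finally, $A_k(M)\le A_k(n)$, and Theorem~\ref{thm:upper} bounds the latter.\qed
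\end{proof}
The bound holds for each complete chain separately. It therefore also covers heuristics that inspect the current probabilities to choose the next set. For $k=3$ the error term is linear: every two-cycle must lie in some set by Lemma~\ref{lem:basic}(1), so $n(n-1)/6\le A_3(n)\le n^2/6+5n$.

\paragraph{Counterexample refinement.}
The refinement procedure of~\cite[Sec.~4]{HM25} does not aim at an exact solution. To refute the claim that a goal $s$ is reached with probability at most $\lambda$, it abstracts until a single path from $a$ to $s$ has probability above $\lambda$. If the claim is false, a universal schedule produces such a path. In the worst case, stopping early saves nothing asymptotically, however small $\lambda$ is.

\begin{corollary}\label{cor:cex}
Let $\varepsilon>0$, $\lambda\in(0,1)$, $k\ge2$ and $n\ge C_\varepsilon k$. There is a DTMC $M$, depending on these parameters, with $n$ non-absorbing states and an absorbing state $s$ that is reached with probability $1$, such that the following holds. For every $k$-schedule $\sigma$ of length less than $(\binom n2-\varepsilon n^2)/\Tur$, all paths from $a$ to $s$ in $M-\sigma$ have probability at most $\lambda$.
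\end{corollary}

\begin{proof}[sketch]
Take a complete chain in which each state moves to $s$ with a tiny probability. A short schedule never removes all successors of a state within $K$, so these probabilities stay tiny. See App.~\ref{app:lower} for the full proof.
\end{proof}

\section{Conclusion and Future Work}

We have determined the worst-case number of path abstractions over at most $k$ states that solve a DTMC, up to a factor $1+o(1)$ as $n/k\to\infty$. The freedom to abstract over arbitrary overlapping sets, established in~\cite{HM25}, has a quantitative benefit: for $k\ge3$, it allows asymptotically shorter schedules than block state elimination.

Our measure is the number of abstractions. We make no claim about running time, and an experimental comparison remains to be done. The lower bound is informative only for chains with a quadratic number of two-cycles, and our $C_\varepsilon$ is enormous because of the regularity lemma. We do not know whether the error term for fixed $k\ge4$ is $O(n)$, as it is for $k=3$. It would also be interesting to find the leading constant when \emph{every} state must end without successors in $D^\top/\sigma$, which corresponds to computing reachability probabilities for all initial states at once.

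\appendix

\section{Proofs for Sec.~\ref{sec:schedules}}
\label{app:schedules}

\begin{proof}[of Lemma~\ref{lem:basic}]
Part 1 is the definition, since an edge $(x,y)$ with $x\in B$ and $y\notin B$ is itself a path in $xB^*y$. For part 2, prefixing $x$ to a path in $yB^*w$ gives a path in $xB^*w$. Part 3 follows from part 1 and the fact that the last edge of a path in $xB^*w$ with $x\in B$ starts in $B$. For part 4, edges that start outside $B'$ are kept on both sides, and a path of $D$ in $x(B'\cap K)^*y$ is a path of $D'$ in $x(B')^*y$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:compare}]
For the empty schedule, take $Z=\varnothing$. Suppose that $Z$ works for $M'=M-\sigma$ and $M''=M/\sigma$, and let $B$ be the next set. In both chains, the paths from a state outside $Z$ never enter $Z$, and they have the same probabilities. Hence the states outside $Z$ have the same outgoing probabilities in $M'/B$ and $M''/B$. In $M'/B$, the states of $Z$ are still isolated, and no transition enters $B_0^{M'}$. Passing to $M'-B$ only deletes the transitions that leave $B_0^{M'}$. So $Z\cup B_0^{M'}$ works for the longer schedule.\qed
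\end{proof}

\begin{proof}[of Lemma~\ref{lem:acyclic}]
We show that the property ``every vertex on a cycle is reachable from $v$'' passes from any digraph $E$ to $E/B$. A cycle of $E/B$ contains a vertex $z\notin B$, by Lemma~\ref{lem:basic}(1). Expanding its edges into paths of $E$ shows that $z$ lies on a cycle of $E$. So $E$ has a path from $v$ to $z$. Replace each maximal run of letters from $B$ in this path by its first letter. The result is a path of $E/B$ that starts in $v$ and, as $z\notin B$, ends in $z$. Thus the whole cycle is reachable from $v$ in $E/B$.

By induction, $D/\sigma$ has the property. If $v$ has no successor there, then only $v$ is reachable from $v$, and $v$ lies on no cycle. So there is no cycle.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:universal}]
By Lemma~\ref{lem:acyclic}, $D^\top/\sigma$ is acyclic. List $K\setminus\set a$ so that all edges between these vertices point forwards. Cut the list into consecutive sets $C_1,\ldots,C_u$ of size at most $k$, with $u\le\lceil n/k\rceil$, and append them to $\sigma$.

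Let $M$ be any DTMC with the given $K$ and $a$. Lemmas~\ref{lem:compare} and~\ref{lem:basic}(4) give $D(M-\sigma)\subseteq D^\top/\sigma$. We claim that the abstraction over $C_j$ only deletes the transitions leaving the states of $C_j$. Indeed, by induction the states of the earlier sets have no outgoing transitions. The later sets, the state $a$ and the absorbing states have none into $C_j$. So $C_j$ equals its own interior.

In the final chain $M'$, no transition enters $K$, and $a$ is the only state of $K$ that can have outgoing transitions. Hence $M'-K=M'$ by Definition~\ref{def:abstr}. On the other hand, $M'-K=M-K$ by~\eqref{eq:absorb}.\qed
\end{proof}

\section{Proofs for Sec.~\ref{sec:upper}}
\label{app:upper}

\begin{proof}[of Lemma~\ref{lem:invariant}]
We use induction along the schedule. Note that $\ell_p$ and $r_q$ are non-increasing in their indices. If $q\le p+1$, the target set is just $B_{p,q}$, and Lemma~\ref{lem:basic}(1) applies. So let $q\ge p+2$, and put $Q=I_{p+1}\cup\dots\cup I_{q-1}$. By Lemma~\ref{lem:basic}(3), it suffices to show that no $x\in B_{p,q}$ has an edge into $Q$ just before cell $(p,q)$.

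Every $y\in I_{q-1}$ has $r(y)\ge r_q\ge p+q$. So $\pos_p(y)=q-1$, and also $\pos_{p+1}(y)=q-1$ unless $y\in I_{p+1}$. Therefore
\begin{equation}\label{eq:full}
I_{q-1}\subseteq B_{p,q-1}\cap B_{p+1,q-1}.
\end{equation}
We claim that $x$ occurs in an earlier cell, and that the last such cell $(p',q')$ has $p'\in\set{p,p+1}$ and $q'\ge q-1$. Given the claim, the induction hypothesis shows that $x$ has no edge into $Q$ after that cell, where we use~\eqref{eq:full} if $q'=q-1$. The successors of $x$ have not changed since then. It remains to prove the claim.

\emph{Case 1: $x\in I_p$ and $p+q>\ell_p$.} Then $\ell_p\le p+q-1\le r_q\le r_{q-1}$. So $(p,q-1)$ is a cell. It contains $x$ and immediately precedes $(p,q)$.

In the other two cases, $(p,q)$ is the first cell of sweep $p$ that contains $x$. We will see that $x\notin I_{p+1}$, and that $q'=\pos_{p+1}(x)$ satisfies
\begin{equation}\label{eq:prev}
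q-1\le q'\le m\qquad\text{and}\qquad p+1+q'\le r_{q'}.
\end{equation}

\emph{Case 2: $\beta(x)<p$, or $x\in I_p$ and $p+q=\ell_p$.} Then $\ell(x)\ge p+q$, so $q'=\ell(x)-p-1\ge q-1$. Moreover, $p+1+q'=\ell(x)\le m$. This gives the rest of~\eqref{eq:prev}, since all values of $r$ exceed $m$.

\emph{Case 3: $\beta(x)>p$.} From $\pos_p(x)=q$ we get $\beta(x)\ge q>p+1$ and $r(x)\ge p+q$. So $q'=\min\set{r(x)-p-1,\beta(x)}$ lies between $q-1$ and $\beta(x)$. Moreover, $p+1+q'\le r(x)\le r_{\beta(x)}\le r_{q'}$.

In both cases,~\eqref{eq:prev} also gives $q'\ge p+1$ and $p+1+q'\ge p+q\ge\ell_p\ge\ell_{p+1}$. So $(p+1,q')$ is a cell. It is the only cell of sweep $p+1$ that contains $x$, which proves the claim.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:count}]
We have $\ell_p>m-pb/c$ and $r_q\le m+1+(m+1-q)b/c$. So a cell with $q-p=d$ satisfies
\[
c(m-d)<(b+2c)\,p\le(b+c)(m+1-d).
\]
For each $d\in\set{0,\ldots,m-1}$, this leaves at most $b(m-d)/(b+2c)+2$ integers $p$. We sum over $d$, and use $mb\le n+b$ and $b(b+2c)=\Tur$. The number of cells is then at most
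\[
\frac{b\,m(m+1)}{2(b+2c)}+2m\ \le\ \frac{n^2}{2\Tur}+\frac{3n+2b}{2(b+2c)}+\frac{2n}{b}+2.
\]
Since $2b\le n$ and $b+2c=2k-3b\ge k-1\ge2k/3$, the second term is at most $3n/k$. Since $b\ge k/4$ and $n\ge k$, the last two terms add up to at most $10n/k$.\qed
\end{proof}

\section{Proofs for Sec.~\ref{sec:lower}}
\label{app:lower}

\begin{proof}[of Lemma~\ref{lem:removal}]
Let $\eta=\alpha/8$, take $L$ from Theorem~\ref{thm:regularity}, and put $\zeta=\eta^5/L^2$ and $\gamma(\alpha)=\eta\zeta$. Let $\mathcal Y$ and $\mathcal W$ be the partitions that the theorem provides for $R_3$. We delete the following edges, all selected with respect to the original data.
\begin{enumerate}
\item[(a)] Delete $YW$ if $(Y,W)\in R_3$ lies in a pair of parts from $\mathcal Y\times\mathcal W$ that is not $\eta$-regular, or has density below $2\eta$, or has a part of size below $\eta N/L$. These are at most $(\eta+2\eta+2\eta)N^2$ edges.
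\item[(b)] For each vertex $X$ and each $U'\in\mathcal W$, list the $W\in U'$ with $(X,W)\in R_1$ by increasing $\tau(XW)$, breaking ties arbitrarily. Delete $XW$ for the first $\lfloor\eta|U'|\rfloor$ of them, or for all of them if there are fewer. Likewise, for each $U\in\mathcal Y$, list the $Y\in U$ with $(X,Y)\in R_2$ by increasing $\tau(XY)$, and delete $XY$ for the last $\lfloor\eta|U|\rfloor$ of them. These are at most $2\eta N^2$ edges.
\item[(c)] Delete all edges at every vertex that is the first entry of at least $\zeta N^2$ bad triples. There are fewer than $\eta N$ such vertices, so these are at most $\eta N^2$ edges.
\end{enumerate}
The total is at most $\alpha N^2$. Suppose that a bad triple $(X,Y,W)$ keeps all three edges, where $Y\in U\in\mathcal Y$ and $W\in U'\in\mathcal W$. In the lists of (b) for $X$, let $U'_0$ consist of $W$ and the vertices before it, and let $U_0$ consist of $Y$ and the vertices after it. By (b), $|U'_0|>\eta|U'|$ and $|U_0|>\eta|U|$. By (a),
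\[
|R_3\cap(U_0\times U_0')|\ \ge\ \eta|U_0||U_0'|\ \ge\ \eta^3(\eta N/L)^2=\zeta N^2.
\]
Each pair $(Y',W')$ counted here has $\tau(XW')\le\tau(XW)\le\tau(XY)\le\tau(XY')$, so $(X,Y',W')$ is bad. Then (c) deleted all edges at $X$, a contradiction.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
We may assume $\varepsilon<1$, and it suffices to prove the bound with $4\varepsilon$ in place of $\varepsilon$. Put $\mu=\lceil2/\varepsilon\rceil$ and $J=\lceil4\mu^2/\varepsilon\rceil$. With $\gamma$ from Lemma~\ref{lem:removal}, define
\[
\delta_0=1,\qquad\delta_{j+1}=\min\set{\delta_j/2,\ \gamma(\varepsilon\delta_j^2/9)/73}\quad(0\le j<J).
\]
These numbers depend only on $\varepsilon$. We require that $\theta=k/n$ is at most $\delta_J$.

Let $\sigma=(B_1,\ldots,B_t)$, $D_0=D$ and $D_i=D_{i-1}/B_i$. If $t\Tur>n^2/2$, there is nothing to prove. Since $\Tur\ge k^2/4$, we may therefore assume that $k^2t\le2n^2$. In this proof, a \emph{pair} is a two-cycle of $D_0$.

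\smallskip
\emph{Step 1: clocks and gaps.}
Give each vertex $x$ the non-decreasing \emph{clock}
\[
\kappa_x(i)=\theta\cdot|\set{j\in[i]\mid x\in B_j}|\qquad(0\le i\le t).
\]
Then $\sum_x\kappa_x(t)\le\theta kt\le2n$. The clock advances by $\theta$ at each step that contains $x$, which gives the following bound.
\begin{itemize}
\item[(W)] Fix $x$ and a closed interval of length $h\ge\theta$. The sets $B_i$ with $x\in B_i$ and $\kappa_x(i)$ in this interval contain at most $k(h/\theta+1)\le2hn$ vertices in total.
\end{itemize}
For a pair $\set{x,y}$, a \emph{gap of $(x,y)$} is a maximal interval of indices $i\in\set{0,\ldots,t}$ with $(x,y)\notin D_i$. If a gap starts at $i$, then $i\ge1$ and $(x,y)\in D_{i-1}$, so $x,y\in B_i$ by Lemma~\ref{lem:basic}(1). Hence there are at most $k^2t\le2n^2$ gaps altogether.

\smallskip
\emph{Step 2: choosing two scales.}
At most $2n^2/\mu\le\varepsilon n^2$ pairs have more than $\mu$ gaps, counting both directions. For each other pair $\set{x,y}$, consider its \emph{distances} $|\kappa_z(i)-\kappa_z(i')|$, where $z\in\set{x,y}$ and each of $i,i'$ is an endpoint of a gap of $(x,y)$ or of $(y,x)$. There are at most $4\mu^2$ positive distances per pair. The $J$ intervals $(\delta_{j+1},\delta_j]$ are disjoint. So for some $j$, at most $4\mu^2n^2/J\le\varepsilon n^2$ of these pairs have a distance in $(\delta_{j+1},\delta_j]$. Fix such a $j$, and put
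\[
\delta=\delta_j,\qquad\rho=\delta_{j+1}\ge\theta.
\]
Call a pair \emph{tame} if it has at most $\mu$ gaps and no distance in $(\rho,\delta]$. All but at most $2\varepsilon n^2$ pairs are tame.

\smallskip
\emph{Step 3: charging pairs to steps.}
A gap $[i,i']$ of $(x,y)$ is \emph{short} if $i'<t$ and $\kappa_x(i')-\kappa_x(i)\le\rho$. Otherwise it is \emph{long}. Let $T(x,y)$ be the start of the first long gap of $(x,y)$, or $\infty$ if there is none. Put
\[
\tau_{xy}=\tau_{yx}=\min\set{T(x,y),T(y,x)}.
\]
This is finite because $D_t$ has no two-cycle, and both $x$ and $y$ belong to $B_{\tau_{xy}}$. In particular, $\tau_{xy}$ lies in a gap of $(x,y)$. Let $g(x,y)$ be the start of that gap. If the gap is long, then $g(x,y)=\tau_{xy}$ by the minimality of $\tau_{xy}$. So, whether it is long or short,
\begin{equation}\label{eq:g}
g(x,y)\le\tau_{xy}\qquad\text{and}\qquad\kappa_x(g(x,y))\ge\kappa_x(\tau_{xy})-\rho.
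\end{equation}

For a tame pair, say that \emph{$x$ drops $y$} if $T(x,y)<\infty$ and $\kappa_x(T(x,y))\le\kappa_x(\tau_{xy})+\rho$. In every tame pair, at least one vertex drops the other. Tame pairs have two further properties.
\begin{itemize}
\item[(D1)] If $x$ drops $y$, then $(x,y)\notin D_i$ whenever $\kappa_x(\tau_{xy})+\rho<\kappa_x(i)\le\kappa_x(\tau_{xy})+\delta$.
\item[(D2)] If $x$ does not drop $y$, then $T(x,y)>i$ whenever $\kappa_x(i)\le\kappa_x(\tau_{xy})+\delta$.
\end{itemize}
For (D1), let $[T,i']$ be the first long gap of $(x,y)$. We have $\kappa_x(i)>\kappa_x(T)$, so $i>T$. Either $i'=t$, or tameness gives $\kappa_x(i')>\kappa_x(T)+\delta\ge\kappa_x(i)$. In both cases $i\le i'$. For (D2), suppose that $T(x,y)$ is finite. Then $\kappa_x(T(x,y))-\kappa_x(\tau_{xy})$ is a distance of the pair. It exceeds $\rho$, and hence exceeds $\delta$.

\smallskip
\emph{Step 4: missing edges propagate.}
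Consider ordered triples $(x,y,w)$ of distinct vertices, any two of which form a tame pair. Call such a triple \emph{exceptional} if
\begin{itemize}
\item[(E1)] $|\kappa_x(\tau_{xy})-\kappa_x(\tau_{xw})|\le2\rho$, or
\item[(E2)] $g(x,y)$ lies in a short gap of $(y,w)$.
\end{itemize}
For fixed $x$ and $w$, (W) shows that at most $8\rho n$ vertices $y$ satisfy (E1). Next, fix a short gap of some $(y,w)$. Since $x,y\in B_{g(x,y)}$, (W) for the clock of $y$ shows that at most $2\rho n$ vertices $x$ have $g(x,y)$ in this gap. There are at most $2n^2$ gaps. So at most $12\rho n^3$ triples are exceptional.

We claim the following.
\begin{itemize}
\item[(P)] Let $(x,y,w)$ be non-exceptional. Suppose that $x$ drops $w$, that $\tau_{xw}\le\tau_{xy}$, and that $\kappa_x(\tau_{xy})\le\kappa_x(\tau_{xw})+\delta$. Then $T(y,w)\le\tau_{xy}$.
\end{itemize}
Let $i=g(x,y)$. By~\eqref{eq:g} and the failure of (E1),
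\[
\kappa_x(\tau_{xw})+\rho<\kappa_x(i)\le\kappa_x(\tau_{xw})+\delta.
\]
So $(x,w)\notin D_i$ by (D1). As a gap of $(x,y)$ starts at $i$, we have $(x,y)\in D_{i-1}$ and $x,y\in B_i$. Lemma~\ref{lem:basic}(2) now gives $(y,w)\notin D_i$. Thus $i$ lies in a gap of $(y,w)$, which is long because (E2) fails. Hence $T(y,w)\le i\le\tau_{xy}$, proving (P).

\smallskip
\emph{Step 5: two kinds of triangles are rare.}
To meet the clock condition of (P), we cut each clock into segments of length $\delta$. Let $H$ be the graph whose vertices are the $(x,u)$ with $x$ a vertex of $D$ and $u$ an integer satisfying $0\le u\le\kappa_x(t)/\delta$. Their number $N$ satisfies $n\le N\le n+2n/\delta\le3n/\delta$. Each tame pair $\set{x,y}$ contributes exactly one edge, with label $\tau_{xy}$, between
\[
(x,\lfloor\kappa_x(\tau_{xy})/\delta\rfloor)\qquad\text{and}\qquad(y,\lfloor\kappa_y(\tau_{xy})/\delta\rfloor).
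\]
We write $x,y,w$ for the first coordinates of vertices $X,Y,W$ of $H$. In a triangle of $H$, the three first coordinates are distinct and determine the triangle. The labels of its two edges at $X$ differ by less than $\delta$ on the clock of $x$, and likewise at $Y$ and $W$.

An ordered triangle $(X,Y,W)$ with $\tau_{xw}\le\tau_{xy}$ has
\begin{itemize}
\item \emph{type I} if $x$ drops $w$ and $y$ does not drop $w$;
\item \emph{type II} if each of $x,y,w$ drops both others.
\end{itemize}
We show that in either case some ordering of $\set{x,y,w}$ is exceptional. Suppose that none is.

For type I, (P) gives $T(y,w)\le\tau_{xy}$. But $\kappa_y(\tau_{xy})\le\kappa_y(\tau_{yw})+\delta$, so (D2) gives $T(y,w)>\tau_{xy}$, a contradiction.

For type II, rename the vertices so that $\tau_{xw}\le\tau_{xy}\le\tau_{yw}$. Then (P) gives $\tau_{yw}\le T(y,w)\le\tau_{xy}$. So $\tau_{yw}=\tau_{xy}$, and $(y,x,w)$ satisfies (E1), again a contradiction.

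Put $\alpha=\varepsilon\delta^2/9$. The number of ordered triangles of either type is therefore at most $6\cdot12\rho n^3<\gamma(\alpha)N^3$.

\smallskip
\emph{Step 6: removal and Tur\'an's theorem.}
Both types have the form required by Lemma~\ref{lem:removal}. For type I, let $R_1$ be ``drops'', let $R_2$ be adjacency, and let $R_3$ be ``does not drop''. For type II, let all three relations be ``drop each other''. In each case the relations are restricted to adjacent vertices of $H$. Two applications of the lemma destroy all triangles of both types by deleting at most $2\alpha N^2\le2\varepsilon n^2$ edges. At least $\cyc(D)-4\varepsilon n^2$ tame pairs keep their edge in $H$.

For $i\in[t]$, let $F_i$ be the graph on $B_i$ formed by the surviving pairs with $\tau_{xy}=i$. The map $x\mapsto(x,\lfloor\kappa_x(i)/\delta\rfloor)$ embeds $F_i$ in what remains of $H$, with all labels equal to $i$. So every ordering of every triangle of $F_i$ meets the condition on the labels.

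Suppose that $F_i$ contains a $K_4$. As there is no triangle of type I, each of its four vertices is dropped by all three others or by none. At most one is dropped by none, since in each tame pair some vertex drops the other. So three of the vertices form a triangle of type II, which is impossible.

By Theorem~\ref{thm:turan}, each $F_i$ has at most $\Tur$ edges. Every surviving pair belongs to some $F_i$. Hence $t\Tur\ge\cyc(D)-4\varepsilon n^2$.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:cex}]
Let $S=K\cup\set s$ with $s$ absorbing. For $\xi\in[0,1)$, define $M_\xi$ by $\P(xy)=(1-\xi)/n$ and $\P(xs)=\xi$ for all $x,y\in K$. Then $D(M_\xi)=D^\top$. For $\xi>0$, the state $s$ is reached with probability $1$.

Fix a $k$-schedule $\sigma=(B_1,\ldots,B_t)$ shorter than the stated bound, and let $D_i=D^\top/(B_1,\ldots,B_i)$. Every vertex has a successor in every $D_i$. Otherwise, $D_i$ would be acyclic by Lemma~\ref{lem:acyclic}, contradicting Theorem~\ref{thm:lower}.

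Let $P_i^\xi$ be the transition matrix of $M_\xi/(B_1,\ldots,B_i)$. We show by induction on $i$ that $P_i^\xi\to P_i^0$ as $\xi\to0$. This is clear for $i=0$. For $i\ge1$, each state of $B_i$ has a successor in $D_i$, so it has a path out of $B_i$ in $D_{i-1}$. Hence the submatrix $P_{i-1}^0(B_i,B_i)$ has spectral radius below $1$. By the induction hypothesis, so does $P_{i-1}^\xi(B_i,B_i)$ for small $\xi$. For such $\xi$, with $\mathbf 1$ the identity matrix,
\[
P_i^\xi(B_i,S\setminus B_i)=\bigl(\mathbf 1-P_{i-1}^\xi(B_i,B_i)\bigr)^{-1}P_{i-1}^\xi(B_i,S\setminus B_i),
\]
which is continuous at $\xi=0$. All other entries are copied or set to zero. This completes the induction.

In $M_0$ there is no path from $K$ to $s$, so $P_t^0(x,s)=0$ for all $x\in K$. Thus $P_t^\xi(x,s)\le\lambda$ for all $x\in K$ and all sufficiently small $\xi$. There are only finitely many schedules below the bound, so one $\xi>0$ works for all of them. Take $M=M_\xi$. By Lemma~\ref{lem:compare}, every transition from $K$ to $s$ in $M-\sigma$ has probability at most $\lambda$. Every path from $a$ to $s$ contains such a transition.\qed
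\end{proof}

\end{document}
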